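# Which Sets Can Be the Tiers of an Output Tier-Based Strictly Local Function?

Claude

*Autonomous unpublished manuscript*

## Abstract

An Output Tier-based Strictly $k$-Local ($\mathrm{OTSL}_k$) function may admit many tiers. This paper determines which families of sets can be the $k$-tiers of a single function. For every $k\ge3$, one closure law gives an exact characterization, and three states always suffice. For $k=2$ the law is the known closure under union, but here it is not sufficient, and recognizing the families that occur is NP-hard. We then let $k$ vary with the tier. Above a sharp threshold, the possible assignments of least window sizes to tiers are exactly the totally balanced cost games with nonnegative integer allocations.

## 1 Introduction

The subject of this paper is the freedom one has in choosing a tier for a string-to-string function. A function is $\mathrm{OTSL}_k$ if its future behaviour is always fixed by the last $k-1$ output symbols belonging to some set $\Theta$, and any such set is called a *$k$-tier*. These functions combine the Output Strictly Local functions of Chandlee et al. (2015) with the tiers of Heinz et al. (2011). They model long-distance processes such as sibilant harmony (Burness and McMullin, 2019; see also Hao and Bowers, 2019).

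Each tier amounts to an analysis of a process, and one function can support several analyses. Burness and McMullin (2019, Lemma 4) prove that a union of 2-tiers is a 2-tier. Every $\mathrm{OTSL}_2$ function therefore has a largest 2-tier, which their learner takes as its target. They warn in a footnote that $\{a,b\}$ and $\{a,c\}$ might be 3-tiers although $\{a,b,c\}$ is not. We ask what the full range of possibilities is. Which families of sets are the $k$-tiers of some function, and how can the required $k$ change from one tier to another?

Later work has sped up the identification of 2-tiers (Burness and McMullin, 2021) and has allowed a function to consult several tiers jointly (Burness and McMullin, 2020; Burness, 2022). For tier-based *languages*, a tier can be recovered from the symbols that may be freely inserted and deleted (Jardine and McMullin, 2017; Lambert and Rogers, 2020). Output-oriented functions are less well behaved, and Lambert and Heinz (2024) show that they have no corresponding algebraic characterization. The union lemma is the closest earlier result on our question that we know of, and we know of no earlier converse to it.

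We give three answers.

1. For $k\ge3$, a family of nonempty sets is the family of $k$-tiers of some function if and only if it obeys this law: *a union of members is a member whenever any $k-1$ or fewer of its symbols lie together in one of the sets being united* (Theorem 1).
2. For $k=2$ the law is necessary but not sufficient, and the missing constraints encode graph colouring (Theorem 2).
3. Suppose a least window size $k(\Theta)\ge|\Theta|+2$ is prescribed for each nonempty $\Theta$. Some function meets the prescription if and only if $k(\Theta)-2$ is a totally balanced cost game with nonnegative integer allocations (Theorem 3).

Section 2 fixes notation, and Section 3 proves the closure law and a lemma for building functions. Section 4 treats fixed $k$, and Section 5 lets $k$ vary. Section 6 discusses the scope of the results, and Section 7 sums up.

## 2 Preliminaries

### 2.1 Strings and sets

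The output alphabet $\Delta$ has $n\ge1$ symbols in a fixed order, $\lambda$ is the empty string, and $\mathbb N$ includes $0$. For $X\subseteq\Delta$, the string $[X]$ lists the symbols of $X$ in order, and $[X]_m$ lists each of them $m$ times in a row. For $X=\{a,b\}$ we thus have $[X]_2=aabb$, whereas $[X]^2=abab$.

The *projection* $\pi_\Theta(u)$ is obtained from $u$ by erasing all symbols outside $\Theta$. We write $\mathtt{Pref}^r(u)$ for the first $r$ symbols of $u$, or for all of $u$ if it is shorter, and $\mathtt{lcp}$ for the longest common prefix.

A position in a string is a *repeat* if its symbol occurs earlier, and is *new* otherwise. A string *returns within $m$* if its first symbol occurs again at one of the positions $2,\dots,m$.

### 2.2 Functions and transducers

Throughout, *function* means a total subsequential function $f:\Sigma^*\to\Delta^*$, where $\Sigma$ is any finite alphabet. Its prefix function and tails are

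$$f^p(w)=\mathtt{lcp}(f(w\Sigma^*)),\qquad \mathtt{tails}_f(w)=\{(y,v)\mid f(wy)=f^p(w)v\}.$$

Equality of tails divides $\Sigma^*$ into finitely many classes, which we call the *states* of $f$. They are the states of the minimal onward transducer for $f$, a deterministic machine that has written $f^p(w)$ after reading $w$ (Oncina et al., 1993). We do not count the extra initial and final states of a delimited transducer.

It is convenient to list the most recent output first.

**Definition 1. (Histories and rivals)** *The* history *$h(w)$ of an input $w$ is the reversal of $f^p(w)$. Two strings, possibly equal, are* rivals *if they are the histories of two inputs in different states.*

### 2.3 Tiers

**Definition 2. ($k$-tier)** *Let $k\ge2$. The* window *of $u$ on $\Theta\subseteq\Delta$ is $\mathtt{Pref}^{k-1}(\pi_\Theta(u))$. The set $\Theta$ is a $k$-tier of $f$ if no two rivals have the same window on $\Theta$.*

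This is the contrapositive of the condition in Burness and McMullin (2019, Definition 10). A function is $\mathrm{OTSL}_k$ exactly when it has a $k$-tier.

**Definition 3. (Realizability)** *Let $\mathcal T_k(f)$ be the family of all $k$-tiers of $f$. A family $\mathcal F\subseteq2^\Delta$ is* $k$-realizable *if $\mathcal F=\mathcal T_k(f)$ for some function $f$ with output alphabet $\Delta$.*

Note that no auxiliary output symbols are allowed.

## 3 Useful properties of $k$-tiers

We begin with the law that replaces closure under union.

**Definition 4. ($r$-closed family)** *A family $\mathcal F$ is* $r$-closed *if the following holds for all $m\ge1$ and $\Theta_1,\dots,\Theta_m\in\mathcal F$. If every subset of $\Theta=\Theta_1\cup\dots\cup\Theta_m$ of size at most $r$ is contained in some $\Theta_i$, then $\Theta\in\mathcal F$.*

The 1-closed families are the union-closed ones, and the condition weakens as $r$ grows.

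**Lemma 1.** *The family $\mathcal T_k(f)$ is $(k-1)$-closed. If it contains $\emptyset$, it equals $2^\Delta$.*

*Proof.* Take $\Theta_1,\dots,\Theta_m$ and $\Theta$ as in Definition 4, with $r=k-1$. Suppose that rivals $u,v$ have the same window $z$ on $\Theta$. At most $r$ symbols occur in $z$, so they all lie in some $\Theta_i$. If $|z|=r$, then $\pi_{\Theta_i}(u)$ and $\pi_{\Theta_i}(v)$ both begin with $z$. If $|z|<r$, then both equal $z$. Either case contradicts $\Theta_i\in\mathcal T_k(f)$.

If $\emptyset$ is a $k$-tier, there are no rivals, so every set is a $k$-tier. ∎

We will use the law in a form that describes the non-members. For $A\subseteq\Theta$, let

$$\mathrm{box}(A,\Theta)=\{\Omega\mid A\subseteq\Omega\subseteq\Theta\}.$$

This is an *$r$-box* if $\Theta\neq\emptyset$ and $|A|=\min(r,|\Theta|)$.

**Lemma 2.** *If $r\ge1$ and $\mathcal F$ is $r$-closed, then every nonempty $\Theta\notin\mathcal F$ lies in an $r$-box disjoint from $\mathcal F$.*

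*Proof.* Otherwise, for each $A\subseteq\Theta$ of size $\min(r,|\Theta|)$ there is some $\Theta_A\in\mathcal F$ with $A\subseteq\Theta_A\subseteq\Theta$. These sets have union $\Theta$, and each subset of $\Theta$ of size at most $r$ lies in one of them. Hence $\Theta\in\mathcal F$, a contradiction. ∎

Avoiding an $r$-box is a propositional clause with at most $r$ negative literals. Up to exchanging true and false, these are the quasi-Horn clauses of Khardon and Roth (1996), and Lemma 2 adapts the familiar link between Horn clauses and closure under intersection.

The next lemma lets us specify a function by listing its histories.

**Lemma 3.** *Let $m\ge1$, and let $t_0,\dots,t_m\in\Delta^*$ with $t_1,\dots,t_m$ pairwise distinct. Let $W_1,\dots,W_m$ be finite nonempty sets of nonempty strings. There is a function with exactly the states $0,\dots,m$, whose histories are $t_0^*$ in state $0$ and $t_i^*W_it_0^*$ in state $i\ge1$.*

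*Proof.* Use an input symbol $\tau$, together with a symbol $\sigma_{i,u}$ for each $i\ge1$ and $u\in W_i$. The transducer starts in state $0$ and writes nothing at either end of the input.

- On $\tau$, each state $i$ loops and writes the reversal of $t_i$.
- On $\sigma_{i,u}$, state $0$ writes the reversal of $u$ and moves to $i$. Every other state loops and writes $\lambda$.

Since $f(w)$ is a prefix of every $f(wy)$, we have $f^p=f$. So the histories are as stated, and the tails of an input depend only on the machine state it reaches. The symbols $\sigma_{i,u}$ distinguish state $0$ from the others, and $\tau$ distinguishes the others from each other. ∎

## 4 Realizing families of tiers

### 4.1 The case $k\ge3$

One pair of rivals is enough to exclude one box. The difficulty is that strings introduced for different boxes are also rivals, and these unintended pairs must not exclude anything else. We arrange for the same test to separate them on every tier that should survive. The test asks whether the window is full and its first symbol recurs.

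**Lemma 4.** *Let $k\ge3$ and $r=k-1$. For any list of $r$-boxes, there is a three-state function whose $k$-tiers are exactly the nonempty sets lying in none of the boxes. Its transducer can be built in time polynomial in $n$, $k$ and the length of the list.*

*Proof.* For each listed $\mathrm{box}(A,\Theta)$, put $C=\Delta\setminus\Theta$. Choose $y\in A^*$ so that $z=[A]\,y$ has length $r$, and define

$$u=[C]\;z\;[\Theta\setminus A],\qquad v=[C]_2\;z\;[A]\;[\Delta]_r .$$

Let $W_1$ consist of $[\Delta]$ and all the strings $u$. Let $W_2$ consist of $[\Delta]_r$ and all the strings $v$. Apply Lemma 3 with $t_0=t_1=\lambda$ and $t_2=[\Delta]_r$. This takes polynomial time.

If $\Omega$ lies in a listed box, the rivals $u,v$ for that box both have window $z$ on $\Omega$. So $\Omega$ is not a $k$-tier. Neither is $\emptyset$, since rivals exist.

Now let $\Omega$ be nonempty and in no listed box. For each box, $\Omega\subseteq\Theta$ implies $A\not\subseteq\Omega$. Thus

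$$\Omega\cap C=\emptyset\ \Longrightarrow\ |\pi_\Omega(z)|<r. \tag{1}$$

*In state 2, every projected history has length at least $r$ and returns within $r$.* The length bound holds because every such history contains $[\Delta]_r$. If the history begins with $[\Delta]_r$, its projection begins with a doubled symbol, which suffices because $r\ge2$. Otherwise the history is one of the strings $v$, and there are three cases.

- If $\Omega$ meets $C$, then $\pi_\Omega(v)$ begins with a doubled symbol.
- If $\Omega$ misses both $C$ and $A$, then $\pi_\Omega(v)=[\Omega]_r$, which also begins with a doubled symbol.
- If $\Omega$ misses $C$ and meets $A$, then $\pi_\Omega(v)$ begins with $\pi_\Omega(z)[A\cap\Omega]$, and $\pi_\Omega(z)$ itself begins with $[A\cap\Omega]$. The first symbol therefore recurs at position $|\pi_\Omega(z)|+1$, which is at most $r$ by (1).

*In state 1, every projected history is shorter than $r$ or has a first symbol that never recurs.* The string $[\Delta]$ has no repeats, and neither does $u$ when $|A|=r$. If $|A|<r$, then $A=\Theta$ and $u=[C]z$. When $\Omega$ meets $C$, the first symbol of $\pi_\Omega(u)$ lies in $C$ and occurs only once. When $\Omega$ misses $C$, we have $\pi_\Omega(u)=\pi_\Omega(z)$, which is shorter than $r$ by (1).

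States 1 and 2 thus share no window on $\Omega$. All their histories contain every symbol of $\Delta$, so their windows are nonempty. The only history in state 0 is $\lambda$. Hence $\Omega$ is a $k$-tier. ∎

**Theorem 1.** *Let $k\ge3$. A family $\mathcal F\subseteq2^\Delta$ is $k$-realizable if and only if either $\mathcal F=2^\Delta$, or $\emptyset\notin\mathcal F$ and $\mathcal F$ is $(k-1)$-closed. Every such family is realized by a function with at most three states.*

*Proof.* Necessity is Lemma 1. The identity function has one state and realizes $2^\Delta$. In the other case, apply Lemma 4 to the boxes supplied by Lemma 2. ∎

As an example, take $\Delta=\{a,b,c\}$, $k=3$ and $\mathcal F=\{\{a,b\},\{a,c\}\}$. With $t=aabbcc$, the construction gives these strings.

| $A$ | $\Theta$ | $u$ | $v$ |
|---|---|---|---|
| $\{a\}$ | $\{a\}$ | $bc\,aa$ | $bbcc\,aa\,a\,t$ |
| $\{b\}$ | $\{b\}$ | $ac\,bb$ | $aacc\,bb\,b\,t$ |
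| $\{c\}$ | $\{c\}$ | $ab\,cc$ | $aabb\,cc\,c\,t$ |
| $\{b,c\}$ | $\Delta$ | $bc\,a$ | $bc\,bc\,t$ |

On either member of $\mathcal F$, each $u$ begins with two different symbols and each $v$ with two equal ones.

The failure of a largest tier can be far more severe. Split $\Delta$ into triples, and take the sets that contain exactly one symbol from each triple. A union of two or more of these sets contains two symbols from one triple, and no member contains such a pair. The family is therefore 2-closed, so some three-state function has exactly $3^{n/3}$ pairwise incomparable 3-tiers.

We can also say when all constraints disappear.

**Corollary 1.** *Let $n,k\ge2$. Every family of nonempty subsets of $\Delta$ is $k$-realizable if and only if $k>n$.*

*Proof.* If $k>n$, then $k\ge3$. Moreover every family is $(k-1)$-closed, because the set $\Theta$ in Definition 4 must then equal some $\Theta_i$. So Theorem 1 applies. If $k\le n$, the family of nonempty proper subsets of $\Delta$ is not $(k-1)$-closed, and Lemma 1 applies. ∎

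**Corollary 2.** *Fix $k\ge3$, and let the alphabets be part of the input. Deciding whether a minimal onward transducer computes an $\mathrm{OTSL}_k$ function is NP-complete, even for three states.*

*Proof.* Put $r=k-1$. For membership in NP, guess $\Theta$ and compute the reachable pairs of a state and a window. There are at most $(n+1)^r$ windows. Accept if no window occurs with two states.

For hardness, take a CNF formula with at least one clause, and let $\Delta$ be the set of literals over its variables. Call a set *good* if it meets every clause and contains no complementary pair. Good sets are nonempty, and one exists if and only if the formula is satisfiable. The sets that are not good are those in $\mathrm{box}(\{x,\bar x\},\Delta)$ for a variable $x$, or in $\mathrm{box}(\emptyset,\Delta\setminus K)$ for a clause $K$.

When $|A|\le r$, the nonempty members of $\mathrm{box}(A,\Theta)$ form a union of at most $(n+1)^r$ $r$-boxes. Namely, for $A\subseteq A'\subseteq\Theta$, take $\mathrm{box}(A',\Theta)$ if $|A'|=r$, and $\mathrm{box}(A',A')$ if $0<|A'|<r$. Lemma 4 now builds, in polynomial time, a three-state transducer whose $k$-tiers are the good sets. ∎

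### 4.2 The case $k=2$

The test in Lemma 4 needs room for two symbols. We now show that no other construction can extend Theorem 1 to $k=2$. The reason is that the family of 2-tiers can force particular symbols to signal different states.

**Lemma 5.** *Let $a,b\in\Theta$ be distinct. Suppose that $\Theta$ and $\Theta\setminus\{a,b\}$ are 2-tiers of $f$, but $\Theta\setminus\{a\}$ is not. Then there are rivals whose projections to $\Theta$ begin with $a$ and with $b$, respectively.*

*Proof.* Choose rivals with the same window on $\Theta\setminus\{a\}$. That window is $b$, since otherwise they would also have the same window on $\Theta\setminus\{a,b\}$. Their windows on $\Theta$ therefore lie in $\{a,b\}$, and they differ because $\Theta$ is a 2-tier. ∎

Let $G=(V,E)$ be a simple graph with $V\ne\emptyset$, orient its edges arbitrarily, and let $q\ge1$. Take $\Delta$ to be the disjoint union of $M=\{m_1,\dots,m_q\}$, $\{p\}$, $V$ and $E$.

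**Definition 5.** *The family $\mathcal F(G,q)$ consists of the sets $\Theta\subseteq\Delta$ such that:*

1. *$M\subseteq\Theta$;*
2. *for each $a\in V$, if $p\in\Theta$ then $a\in\Theta$;*
3. *for each edge $e=(a,b)$, if $b\in\Theta$ then $a\in\Theta$ or $e\in\Theta$.*

This family is closed under union and does not contain $\emptyset$.

**Lemma 6.** *If $\mathcal F(G,q)$ is 2-realizable, then $G$ is $q$-colourable.*

*Proof.* Let $f$ realize the family. Since $M$ is a 2-tier, $f$ has at most $q+1$ states. Since $\Delta$ is a 2-tier, all inputs whose histories begin with a given symbol $x$ lie in one state. We call that state $c(x)$ when such inputs exist.

For $a\in V$, the sets $\Delta$ and $\Delta\setminus\{a,p\}$ are in the family, while $\Delta\setminus\{a\}$ is not. By Lemma 5, $c(a)$ and $c(p)$ are defined and different. So $c$ takes at most $q$ values on $V$.

For an edge $e=(a,b)$, let $\Theta=\Delta\setminus\{p,e\}$. The sets $\Theta$ and $\Theta\setminus\{a,b\}$ are in the family, while $\Theta\setminus\{a\}$ is not. Lemma 5 gives inputs in different states whose histories have windows $a$ and $b$ on $\Theta$. A history that begins with $a$ also has window $a$ on the 2-tier $\Theta$, so the first of these states is $c(a)$. Likewise the second is $c(b)$. Hence $c(a)\ne c(b)$. ∎

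**Lemma 7.** *If $G$ is $q$-colourable, then $\mathcal F(G,q)$ is 2-realizable.*

*Proof.* Let $c:V\to\{1,\dots,q\}$ be a proper colouring. Apply Lemma 3 with $t_0=p$ and, for $1\le i\le q$, with $t_i=m_i$ and

$$W_i=\{m_i\}\cup\{a\,p\,m_i\mid a\in V,\ c(a)=i\}\cup\{e\,a\,b\,m_i\mid e=(a,b)\in E,\ c(a)=i\}.$$

Extend the colouring by $c(\lambda)=c(p)=0$, $c(m_i)=i$, and $c(e)=c(a)$ for $e=(a,b)$.

Let $\Theta\in\mathcal F(G,q)$. The windows in state 0 lie in $\{\lambda,p\}$. A history in state $i\ge1$ begins with a member of $W_i$, and that member contains $m_i\in\Theta$. By condition 2, the first tier symbol of $a\,p\,m_i$ is not $p$. By condition 3, the first tier symbol of $e\,a\,b\,m_i$ is not $b$. So every window in state $i$ has colour $i$, and $\Theta$ is a 2-tier.

If $\Theta\notin\mathcal F(G,q)$, then one of the following pairs of rivals shares a window:

- $\lambda$ and $m_i$, if $m_i\notin\Theta$;
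- $p$ and $a\,p\,m_{c(a)}$, if condition 2 fails at $a$;
- $b\,p\,m_{c(b)}$ and $e\,a\,b\,m_{c(a)}$, if condition 3 fails at $e=(a,b)$. ∎

**Theorem 2.** *There is a union-closed family of nonempty sets over five symbols that is not 2-realizable. Moreover, deciding 2-realizability is NP-hard for union-closed families of nonempty sets presented by conditions of the forms "$x\in\Theta$" and "if $x\in\Theta$, then $y\in\Theta$ or $z\in\Theta$".*

*Proof.* Apply Lemmas 6 and 7. For the first claim, let $G$ be a single edge and $q=1$. For the second, let $q=3$ and use the NP-hardness of graph 3-colourability (Garey et al., 1976). ∎

By Theorem 1, all of these families are $k$-realizable for every $k\ge3$.

## 5 Window size as a function of the tier

### 5.1 Profiles and allocations

We now consider all values of $k$ at once.

**Definition 6. (Profile)** *Let $f$ have at least two states. For nonempty $\Theta$, put $d_f(\Theta)=k-2$, where $k$ is least such that $\Theta$ is a $k$-tier. Put $d_f(\Theta)=\infty$ if there is no such $k$. We call $d_f$ the* profile *of $f$.*

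**Remark 1.** *If two rivals have the same projection to $\Theta$, then $d_f(\Theta)=\infty$. Otherwise, $d_f(\Theta)$ is the supremum of $|\mathtt{lcp}(\pi_\Theta(u),\pi_\Theta(v))|$ over all rivals $u,v$.*

For a map $x$ from symbols to numbers, write $x(\Omega)=\sum_{a\in\Omega}x(a)$.

**Definition 7. (Allocation)** *Let $g$ map the nonempty subsets of $\Delta$ to $\mathbb N$. An* allocation *for $\Theta$ is a map $x:\Theta\to\mathbb N$ such that $x(\Theta)=g(\Theta)$ and $x(\Omega)\le g(\Omega)$ for all nonempty $\Omega\subseteq\Theta$. We call $g$* balanced *if every nonempty $\Theta$ has an allocation.*

This notion comes from cooperative game theory. An allocation divides the cost $g(\Theta)$ so that no group pays more than it would alone. Games in which every coalition can do this are called totally balanced (Shapley and Shubik, 1969). We additionally require the shares to be nonnegative integers.

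**Lemma 8.** *Let $\Theta\ne\emptyset$, and let $\ell\in\mathbb N$ satisfy $\ell\le d_f(\Theta)$. There is a map $x:\Theta\to\mathbb N$ with $x(\Theta)=\ell$ and $x(\Omega)\le d_f(\Omega)$ for all nonempty $\Omega\subseteq\Theta$. In particular, every finite-valued profile is balanced.*

*Proof.* If two rivals have the same projection to $\Theta$, then $d_f$ is infinite on all nonempty subsets of $\Theta$, and any $x$ with total $\ell$ will do. Otherwise, the projections of two rivals share a prefix $z$ of length $\ell$. Let $x(a)$ count the occurrences of $a$ in $z$. The projections of these rivals to $\Omega$ share the prefix $\pi_\Omega(z)$, which has length $x(\Omega)$. ∎

### 5.2 Realizing a profile

For the converse, we turn each allocation into a prefix shared by two rivals. We must again control the unintended pairs, and the agreement that can be tolerated now depends on the tier.

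**Lemma 9.** *If $g$ is balanced and $g(\Theta)\ge|\Theta|$ for all nonempty $\Theta$, then $g$ is the profile of a three-state function.*

*Proof.* For each nonempty $\Theta$, choose an allocation $x$. Put $P=\{a\in\Theta\mid x(a)>0\}$ and $C=\Delta\setminus\Theta$. Let $y\in P^*$ contain each $a\in P$ exactly $x(a)-1$ times. Define

$$u_\Theta=[C]\,[P]\,y\,[\Theta\setminus P],\qquad v_\Theta=[C]\,[P]\,[C]^L\,y\,[P]^L\,[\Delta]^L,$$

where $L$ is a single integer greater than the lengths of all the strings $u_\Theta$. In particular $L\ge2$. Apply Lemma 3 with $t_0=t_1=\lambda$ and $t_2=[\Delta]^L$, letting $W_1$ consist of all the $u_\Theta$ and $W_2$ of all the $v_\Theta$.

The projections of $u_\Theta$ and $v_\Theta$ to $\Theta$ both begin with $[P]y$, which has length $g(\Theta)$. So $d_f\ge g$. For the reverse inequality, fix a nonempty $\Omega$.

*Claim.* If $v$ is the projection to $\Omega$ of a history in state 2, then:

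- (a) $v$ returns within $g(\Omega)+1$;
- (b) $|v|\ge L$, and among the first $L$ positions of $v$, no new position follows a repeat.

There are three cases. In each of them, $v$ begins with a string that has no repeats, followed by enough copies of that string's symbols to give (b).

1. The history begins with $t_2$, or it is $v_\Theta$ and $\Omega$ misses $C\cup P$. Then $v$ begins with $[\Omega]^L$, and it returns within $|\Omega|+1\le g(\Omega)+1$.
2. The history is $v_\Theta$, and $\Omega$ meets $C$. Then $v$ begins with $[C\cap\Omega][P\cap\Omega][C\cap\Omega]^L$, and it again returns within $|\Omega|+1$.
3. The history is $v_\Theta$, $\Omega\subseteq\Theta$, and $\Omega$ meets $P$. Then $v$ begins with $[P\cap\Omega]\,\pi_\Omega(y)\,[P\cap\Omega]^L$. Its first symbol recurs at position $x(\Omega)+1\le g(\Omega)+1$.

This proves the claim.

Now take any such $v$ and any $u=\pi_\Omega(u_\Theta)$. From here on, $C$, $P$, $x$ and $y$ belong to this $\Theta$, which need not be the one that produced $v$. Since $|u|<L\le|v|$, we have $u\ne v$. Suppose that $u$ and $v$ share a prefix of length $g(\Omega)+1$.

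If $\Omega$ meets $C$, then the first symbol of $u$ occurs only once in $u$. This contradicts (a).

Otherwise $\Omega\subseteq\Theta$ and $u=z\,[\Omega\setminus P]$, where $z=\pi_\Omega([P]y)$ has length $x(\Omega)\le g(\Omega)$. Since $|u|>g(\Omega)\ge|\Omega|$, the string $u$ has a repeat. Every position after $z$ is new, so the repeat lies in $z$. The shared prefix is longer than $z$, so it contains a new position after a repeat. It is also shorter than $L$, which contradicts (b).

Projected histories from states 1 and 2 are thus distinct, and their common prefixes have length at most $g(\Omega)$. They are also nonempty, while the only history in state 0 is $\lambda$. By Remark 1, $d_f(\Omega)\le g(\Omega)$. ∎

**Theorem 3.** *Let $g$ map the nonempty subsets of $\Delta$ to $\mathbb N$, with $g(\Theta)\ge|\Theta|$ throughout. Then $g$ is the profile of a function if and only if it is balanced, and three states suffice.*

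*Proof.* Combine Lemmas 8 and 9. ∎

### 5.3 Linear laws and sharpness

Theorem 3 identifies every homogeneous linear law that relates the values of a profile. A *fractional cover* of $\Theta$ is a finite list of nonempty sets $\Omega_i\subseteq\Theta$ with weights $c_i>0$, such that the sets containing any given symbol of $\Theta$ have total weight at least 1.

**Corollary 3.** *For every fractional cover of a nonempty set $\Theta$, every profile satisfies*

$$d_f(\Theta)\le\sum_i c_i\,d_f(\Omega_i). \tag{2}$$

*Every non-strict homogeneous linear inequality that holds for all finite-valued profiles over $\Delta$ is a consequence of the inequalities (2).*

*Proof.* For each integer $\ell$ with $0\le\ell\le d_f(\Theta)$, Lemma 8 gives

$$\ell=x(\Theta)\le\sum_ic_i\,x(\Omega_i)\le\sum_ic_i\,d_f(\Omega_i).$$

This proves (2).

Now let $g$ be any real-valued solution of these inequalities. Covering $\Theta$ by itself with weight 2 shows that $g(\Theta)\ge0$. We use the duality argument of Bondareva (1963) and Shapley (1967). Maximize $x(\Theta)$ over real $x\ge0$, subject to $x(\Omega)\le g(\Omega)$ for all nonempty $\Omega\subseteq\Theta$. By linear programming duality, the optimum is the least cost of a fractional cover, which is $g(\Theta)$. Let $x^\Theta$ attain it, and for $N\ge1$ define

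$$g_N(\Omega)=\max_{\Theta\supseteq\Omega}\ \sum_{a\in\Omega}\bigl(1+\lfloor Nx^\Theta(a)\rfloor\bigr).$$

The summands for a maximizing $\Theta$ form an allocation for $\Omega$ with respect to $g_N$. Also $g_N(\Omega)\ge|\Omega|$, so $g_N$ is a profile by Theorem 3. Since $g_N/N\to g$, any inequality of the stated kind holds for $g$. ∎

The simplest case of (2) says that the union of a $k_1$-tier and a $k_2$-tier is a $(k_1+k_2-2)$-tier. For $k_1=k_2=2$ this is the lemma of Burness and McMullin. Fractional weights give more. If $\{a,b\}$, $\{b,c\}$ and $\{a,c\}$ are 4-tiers, then weights of $1/2$ show that $\{a,b,c\}$ is a 5-tier, where the two-set bound gives only 6.

Finally, the threshold in Theorem 3 cannot be lowered by one.

**Proposition 1.** *There is a balanced $g$ with $g(\Theta)\ge|\Theta|-1$ throughout that is not a profile.*

*Proof.* Let $\Delta=\{a,b,c,d\}$. The table defines $g$ and lists the nonzero shares of an allocation for each set, with sets written as strings.

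| $\Theta$ | $g(\Theta)$ | allocation |
|---|---|---|
| $a$ | 0 | all zero |
| $d,\ ad$ | 1 | $x(d)=1$ |
| $ab,\ abd$ | 2 | $x(b)=2$ |
| $cd,\ acd$ | 2 | $x(c)=2$ |
| $b,\ bd$ | 3 | $x(b)=3$ |
| $c,\ ac$ | 3 | $x(c)=3$ |
| $abcd$ | 3 | $x(b)=2,\ x(c)=1$ |
| $bc,\ abc$ | 5 | $x(b)=2,\ x(c)=3$ |
| $bcd$ | 5 | $x(b)=3,\ x(c)=2$ |

The allocation for $abc$ is the only one, by the bounds on $ab$ and $ac$. So is the allocation for $bcd$, by the bounds on $bd$ and $cd$.

Suppose that $g=d_f$. Then $\{a\}$ is a 2-tier, so $f$ has two states, distinguished by whether the history contains $a$. The string $s=h(\lambda)$ is a suffix of every history, so the input $\lambda$ lies in the $a$-free state.

Suppose that an input $w$ in this state has history $ts$ with $t\ne\lambda$. Take $w'$ in the other state. Since $w$ labels a loop at the starting state, $h(w^j)$ and $h(w^jw')$ are rivals that both contain $t^j$, for every $j$. Hence $d_f(\{e\})=\infty$ for any symbol $e$ of $t$, a contradiction. So $s$ is the only history in its state, and every pair of rivals includes $s$.

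By the proof of Lemma 8, counting the first five symbols of $\pi_{\{a,b,c\}}(s)$ gives an allocation for $abc$. The first five symbols of $\pi_{\{b,c\}}(s)$ therefore include exactly two $b$'s. The same argument for $bcd$ shows that they include exactly three, which is impossible. ∎

## 6 Discussion

Familiar harmony processes do not display the variety found above. They rewrite one segment at a time, whereas our constructions write several symbols in one step. The following observation, which adapts the deletion of neutral symbols used for tier-based languages, shows that this difference matters.

**Proposition 2.** *Suppose that $f^p(\lambda)=\lambda$ and that each input symbol lengthens $f^p$ by at most one. Let $S$ be the set of symbols written on transitions that change the state. If $\Theta$ is a $k$-tier, then $S\subseteq\Theta$, and every $\Omega$ with $S\subseteq\Omega\subseteq\Theta$ is a $k$-tier.*

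*Proof.* A transition that writes no symbol of $\Theta$ leaves the window unchanged, so it is a loop. Hence $S\subseteq\Theta$, and every transition that writes $\lambda$ is a loop. It follows that every transition writing no symbol of $\Omega$ is a loop. Deleting these steps from an input $w$ gives an input in the same state with history $\pi_\Omega(h(w))$. Rivals with equal windows on $\Omega$ would thus yield rivals with equal windows on $\Theta$. ∎

If such a function has any tier, its *smallest* tier is therefore canonical and also minimizes $k$. Competition between incomparable minimal tiers requires an initial output or a step that writes several symbols, as may happen with epenthesis or delayed output.

Our results have two main limits. First, they place no bound on the input alphabet or on the size of the transducer. Large transducers cannot be avoided in general, since every upward-closed family is $r$-closed and there are doubly exponentially many such families. It would be useful to know which families remain when each step writes at most two symbols.

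Second, Theorem 3 does not classify profiles that take infinite values or fall below its threshold. Lemma 8 still constrains such profiles, and Theorem 1 describes each family $\mathcal T_k(f)$ with $k\ge3$ separately. Theorem 2 and Proposition 1 show that a joint description would need further conditions.

## 7 Conclusion

For every $k\ge3$, we have characterized the families of $k$-tiers by a single closure law. At $k=2$, where that law was first found, it no longer suffices, and the remaining constraints are NP-hard to check. When $k$ may vary, the union lemma turns out to be the simplest of the fractional cover inequalities, which imply all homogeneous linear laws for profiles. We leave open which families arise as the sets that are $k$-tiers of a given function for *some* $k$.
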